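# Statistical and Computational Thresholds for Fixed Redundant Assignments in Byzantine Distributed Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundancy-based defenses store each training sample on $r$ of $K$ workers, so that a parameter server (PS) can cross-check the replies of $q$ Byzantine workers. Such schemes are usually compared by the fraction of gradients that can be distorted. We study the accuracy of the trained model instead. We assume a strongly convex, smooth population loss and sufficiently many i.i.d. samples with sub-exponential gradients. The assignment is fixed in advance, the PS uses the data only through the workers, and the adversary sees everything.

For fixed $r$ and $q\le K/64$, the minimax squared error with $n$ samples in dimension $d$ has order $(d+q^{r+1}/K^r)/n$, up to a factor $\log^2(K/q)$ in the second term. In fixed dimension, redundancy $r$ therefore preserves attack-free accuracy up to $q\approx K^{r/(r+1)}$, and no further. A sparse assignment reaches this threshold in polynomial time. The converse covers every assignment and every interactive protocol, and rests on a new isoperimetric inequality for hypergraphs. We then consider the subset assignment of Aspis, for estimating one Gaussian mean. Exhaustive search reaches the same threshold. However, under the $r$-uniform planted clique conjecture, every polynomial-time defense on that assignment stops at $q\approx\sqrt K$, the threshold without redundancy.

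## I. Introduction and Background

In distributed training, a PS sends the current model to $K$ workers, collects gradients and updates the model. Some workers may be *Byzantine* and reply arbitrarily. If each sample is given to $r$ workers, exact recovery of the gradient requires $r\ge 2q+1$ [2]. The common choice $r=3$ then protects against one Byzantine worker.

Konstantinidis, Vaswani and Ramamoorthy [1] asked what small redundancy can do against many omniscient adversaries. Their scheme, *Aspis*, creates one file of samples for each $r$-subset of workers and looks for a maximum clique of agreeing workers. Their bound on the fraction of distorted files is about $\frac12(2q/K)^r$, and they use this fraction as a proxy for accuracy. Their convergence theorem, however, gives squared error of order $d\binom Kr/n$. This is larger than what is known without redundancy [5]–[7].

Two questions remain. How much accuracy can redundancy $r$ buy, under the best assignment and defense? Can the PS obtain that accuracy efficiently? We answer the first up to a logarithmic factor. Under a standard conjecture, the answer to the second depends on the assignment.

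Both of our lower bounds use attacks in which no two workers ever disagree. The adversaries alter only those samples that no honest worker holds, so the PS can find them only by statistical means. On the subset assignment, defending against such an attack is as hard as detecting a clique planted in random data.

## II. Related Work and Summary of Contributions

### A. Related Work

Without redundancy, Yin et al. [6] proved a lower bound of order $(d+q^2/K)/n$ on the squared error. Upper bounds appear in [5]–[7]. In particular, Zhu et al. [7] obtain $(d+q)/n$ up to logarithms under a covariance bound. Tu et al. [8] prove asymptotic normality when $q=o(\sqrt K)$. Thus $\sqrt K$ is the known threshold for $r=1$ in fixed dimension.

Among redundant schemes, *DRACO* [2] recovers gradients exactly, and *DETOX* [3] filters randomly placed adversaries. *ByzShield* [4] and Aspis [1] bound the worst-case distortion fraction. These works do not determine the best achievable estimation error. Other schemes let the PS reassign tasks or compute gradients itself [9]–[11]. They lie outside our model.

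We use several earlier ideas. For $r=1$, our isoperimetric inequality is classical concentration in Hamming distance [12], whose connection to data poisoning appears in [13]. Our defense uses trimmed means [6], [14] and the elimination of disputing pairs [15]. Our reduction converts bits to Gaussians as in Ma and Wu [16], and applies a linear map followed by whitening noise as in Brennan and Bresler [17].

The closest reduction is that of Bresler and Jiang [18]. They remove the constant term from a Kronecker product, and their hardness range ends where a test on vertex degrees succeeds. We also remove the first-order terms, and absorb them into the noise by moment matching and deconvolution.

### B. Contributions

All results concern the fixed-assignment model of Section III.

- We show that, on any assignment of redundancy $r$, the adversary can make the data imitate any sufficiently close distribution without causing a disagreement (Theorem 1).
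- For strongly convex losses with sub-exponential gradients and large $n$, we give a defense that matches this attack up to a logarithmic factor (Theorems 2 and 3). For fixed $r$ and $d$, the threshold is $K^{r/(r+1)}$.
- For Gaussian mean estimation in fixed dimension with $q=\lfloor K^\gamma\rfloor$, we find the exact asymptotic cost of resilience under a large storage budget. The risk is multiplied by $\lceil\gamma/(1-\gamma)\rceil$ whenever $\gamma/(1-\gamma)$ is not an integer (Theorem 4).
- Under the $r$-uniform planted clique conjecture, the subset assignment has polynomial-time threshold $K^{1/2+o(1)}$ for every fixed $r\ge2$ (Theorem 5).

## III. Distributed Training Formulation

Let $l_1,\dots,l_n$ be the losses of i.i.d. samples, and let $L=\mathbb E\,l_1$, with $\nabla L=\mathbb E\nabla l_1$. The minimizer $w^*$ of $L$ lies in the ball $\mathcal W\subset\mathbb R^d$ of radius $R\ge1$ about the origin. Logarithms are natural.

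**Setting-II.** We use the following version of Setting-II of [1].

- $L$ is $\beta$-strongly convex on $\mathbb R^d$ and has an $\tilde M$-Lipschitz gradient.
- $\nabla l_i(w^*)$ has sub-exponential norm at most $\sigma$ in every unit direction. For $w\in\mathcal W$, the same holds for $\nabla l_i(w)-\nabla l_i(w^*)$ with bound $\sigma\|w-w^*\|$.
- $\nabla l_i$ is Lipschitz on $\mathcal W$, with a random constant whose mean is at most $\tilde M'$, where $\tilde M'\ge1$.

The last condition replaces the high-probability smoothness condition of [1]. We treat $\beta\le1\le\tilde M$ and $\sigma\ge2$ as constants, and $C$ denotes a constant that may change between uses. The setting contains the *Gaussian mean problem*, in which $l_i(w)=\frac12\|w-x_i\|^2$ and $x_i\sim\mathcal N(w^*,I)$.

**Protocols.** Sample $i$ is stored on a nonempty *group* $N_i\subseteq[K]$, fixed before the data are drawn. It lies *inside* a set $S$ if $N_i\subseteq S$. A protocol may be randomized and may use any number of messages of any size. An honest worker sees only its own samples and the messages it receives. As in Aspis, the PS bases its output $\hat w$ on the workers' replies and evaluates no samples itself.

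**Metrics.** The *risk* of a protocol is the supremum of $\mathbb E\|\hat w-w^*\|^2$ over problems and adversaries. Let $\mathcal R_r(n)$ be its infimum over all protocols and all assignments of $n$ samples with $|N_i|\le r$.

### A. Task Assignment

A *file* is a set of $m=n/f$ samples sharing one group, where $f$ is the number of files. For $1\le q<K/2$, put

$$\epsilon=(2q/K)^r,\qquad H=2q\log\frac{eK}{2q},\qquad G=H\log(1/\epsilon).$$

There are at most $e^H$ sets of $2q$ workers.

*1) Subset assignment.* This is the assignment of Aspis. Each $r$-subset of workers is the group of one file, so $f=\binom Kr$.

*2) Sparse assignment.* Order the workers at random and cut the list into $\lfloor K/r\rfloor$ groups of size $r$, ignoring any remainder. Repeat this independently $\lceil H/(\epsilon\lfloor K/r\rfloor)\rceil$ times, and give each group one file. Since $H/\epsilon\ge K$, we have $H\le\epsilon f\le2H$.

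**Lemma 1.** With probability at least $1-e^{-7H}$, no set of $2q$ workers has more than $c:=\lfloor8\epsilon f\rfloor$ files inside it.

We fix a sparse assignment with this property. All proofs are in the Appendix.

**Example 1.** For $r=3$ and $q=K^{0.7}$, the sparse assignment has $O(K^{1.6}\log K)$ files. The subset assignment has about $K^3/6$.

## IV. Adversarial Attack Models

The adversary knows the distribution, the samples, the assignment and the protocol.

### A. Strong Attack

As in attack ATT-2 of [1], the adversary chooses up to $q$ workers in each iteration and controls their replies. Our upper bounds hold against this attack.

### B. Silent Attack

The adversary chooses one set $A$ of at most $q$ workers and replaces the samples inside $A$. Those workers then follow the protocol. No honest worker holds a replaced sample, so the execution is identical to an honest execution on the altered data. Our lower bounds use only this special case of the strong attack.

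For $r\le q$, define

$$T=\frac{q}{8r}\binom qr\Big/\binom Kr .$$

**Theorem 1.** Consider any assignment of $n$ samples to groups of size at most $r\le q$. Let $P$ and $Q$ be distributions on a Euclidean space with

$$n\log\bigl(1+\chi^2(P\|Q)\bigr)\le T/2 .$$

Then some silent attack turns data drawn from $P^{n}$ into data whose law is within $e^{-T/6}$ of $Q^{n}$ in total variation.

The theorem follows from an isoperimetric inequality.

**Lemma 2.** Let $\mu$ be a product probability measure on $n$ coordinates, where coordinate $i$ has a group $N_i$ of size at most $r\le q$. Let $\mathcal A,\mathcal B$ be events with $\mu(\mathcal A)\mu(\mathcal B)\ge e^{-T}$. Then there are $x\in\mathcal A$, $y\in\mathcal B$ and a set $S$ of $q$ workers such that $x$ and $y$ differ only on coordinates inside $S$.

**Example 2.** Take any two properties that a random graph on $K$ vertices has with constant probability. Then some graph with the first property and some graph with the second differ only within a set of $O(K^{2/3})$ vertices.

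## V. Defense Strategy

At iteration $t$, each worker returns the average gradient at $w_t$ on each of its files in the sparse assignment.

### A. Detection Rule

Two workers *disagree* if they return different values for a common file. The PS greedily finds a maximal matching of disagreeing pairs. For each file it takes the value of an unmatched holder, or zero if there is none.

**Lemma 3.** At most $c$ of the resulting $f$ values are wrong.

### B. Robust Aggregation

The *trimmed mean* of $f$ numbers is their average after the $c$ largest and $c$ smallest are removed. The PS forms $\hat g_t$ by one of two rules.

- The *coordinate rule* takes the trimmed mean of the file values in each coordinate. Including detection, this takes $O(df(r^2+\log f))$ time.
- The *net rule* fixes a $\frac12$-net $\mathcal V$ of the unit sphere with $|\mathcal V|\le5^d$. It computes the trimmed mean $\tau_v$ of the projections on each $v\in\mathcal V$, and chooses $\hat g_t$ to minimize $\max_v|v^\top\hat g_t-\tau_v|$. Its cost is exponential in $d$.

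The PS then sets $w_{t+1}=\Pi_{\mathcal W}(w_t-\hat g_t/\tilde M)$, where $\Pi_{\mathcal W}$ is Euclidean projection.

## VI. Convergence Results under Setting-II

Let $v_t$ be the iterates of attack-free projected gradient descent on the same samples, with the same step size and $v_0=w_0\in\mathcal W$. For a sufficiently large constant $C_1$, we assume

$$n\ge C_1\,d\,\bigl(G+d\log(2nR\tilde M')\bigr)/\epsilon .\tag{1}$$

**Theorem 2.** Assume Setting-II, (1), $\epsilon\le1/32$ and $f\mid n$. Put $\varrho=1-\beta/(2\tilde M)$. Under any strong attack, for all $t$,

$$\bigl(\mathbb E\|w_t-v_t\|^2\bigr)^{1/2}\le4R\varrho^t+C\sqrt{\epsilon\Gamma/n},$$

$$\bigl(\mathbb E\|v_t-w^*\|^2\bigr)^{1/2}\le2R\varrho^t+C\sqrt{d/n}.$$

Here $\Gamma=G+d$ for the net rule and $\Gamma=dG$ for the coordinate rule.

Together with Theorem 1, this gives our main statistical result.

**Theorem 3.** Fix $r\ge1$. Assume Setting-II, $1\le q\le K/64$, $r\le K$ and (1). There are positive constants $c_r,C_r$ such that

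$$\frac{c_r}{n}\Bigl(d+\frac{q^{r+1}}{K^r}\Bigr)\le\mathcal R_r(n)\le\frac{C_r}{n}\Bigl(d+\frac{q^{r+1}}{K^r}\log^2\frac Kq\Bigr).$$

In particular, fix $d$ and let $K\to\infty$.

- If $q=o(K^{r/(r+1)}/\log K)$, the coordinate rule gives $\limsup_t\mathbb E\|w_t-v_t\|^2=o(1/n)$.
- If $q/K^{r/(r+1)}\to\infty$, then $n\mathcal R_r(n)\to\infty$.

**Remark 1.** For large $d$, sampling noise can dominate the Euclidean error. The threshold still governs each individual coordinate of a Gaussian mean, in every dimension. Theorem 1 hides a shift of $\sqrt{T/(2n)}$ in one coordinate. By (4) below, the coordinate rule limits the root mean square shift in each coordinate to $C\sqrt{\epsilon G/n}$.

One might hope to improve on Theorem 3 by replicating some samples heavily and others lightly. Let $\mathcal R^*(N)$ be the minimax risk of the Gaussian mean problem over all assignments with $\sum_i|N_i|\le N$. The number of samples and the group sizes are unrestricted.

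**Theorem 4.** Fix $d$, $R$ and $\gamma\in(0,1)$, where $\gamma/(1-\gamma)$ is not an integer. Put $q=\lfloor K^\gamma\rfloor$ and $\rho=\lceil\gamma/(1-\gamma)\rceil$. If $K\to\infty$ and $N\ge K^{\rho+1}$, then

$$\mathcal R^*(N)=(1+o(1))\,\rho\,d/N .$$

Thus uniform redundancy $\rho$ is asymptotically optimal, including the constant.

## VII. Evaluation of the Subset Assignment

We use the following standard hypothesis [17]–[19]. For $r=2$ it is the planted clique conjecture.

**Conjecture $\mathrm{PC}_r$.** Fix $\nu\in(0,1/2)$. Draw an $r$-uniform hypergraph on $K$ vertices by including each edge independently with probability $1/2$. No randomized polynomial-time test can distinguish it, with non-vanishing advantage, from the same model with a clique added on $\lfloor K^{1/2-\nu}\rfloor$ uniformly random vertices.

As is usual for Gaussian reductions, we allow real arithmetic and Gaussian sampling at unit cost. The running time of a protocol includes that of the workers.

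**Theorem 5.** Fix $r\ge2$ and $\gamma\in(1/2,1)$, and put $q=\lfloor K^\gamma\rfloor$. Consider the Gaussian mean problem with $d=1$ on the subset assignment, with $n\le K^{O(1)}$ a multiple of $\binom Kr$.

(a) For large $K$ there is a protocol, using exhaustive search, whose output is within $8\sqrt{\epsilon H/n}$ of the true sample mean with probability at least $1-2e^{-H}$ under any strong attack.

(b) Assume $\mathrm{PC}_r$ and fix $\eta>0$. No polynomial-time protocol satisfies

$$\Pr\Bigl(|\hat w-w^*|\le K^{-\eta}\frac{q}{\sqrt{Kn}}\Bigr)\ge\frac23$$

for all large $K$, all $w^*\in[-1,1]$ and all silent attacks.

**Remark 2.** For large $n$, the exponent in (b) is tight. The PS can split each file among its holders and apply Theorem 2 with $r=1$. This ignores the redundancy and has error $O(q\log K/\sqrt{Kn})$.

Table I summarizes the thresholds. In Example 1, the sparse assignment matches attack-free training in polynomial time. Under $\mathrm{PC}_3$, polynomial-time defenses on the subset assignment lose a factor $K^{0.2-o(1)}$ in error.

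**Table I.** Number of Byzantines tolerated at the attack-free error order. The entries concern a scalar Gaussian mean and fixed $r\ge2$, and omit factors $K^{o(1)}$.

| Assignment | Computation | Threshold |
|---|---|---|
| No redundancy [6], [8] | polynomial or unrestricted | $K^{1/2}$ |
| Subset | polynomial, under $\mathrm{PC}_r$ | $K^{1/2}$ |
| Subset | unrestricted | $K^{r/(r+1)}$ |
| Sparse | polynomial | $K^{r/(r+1)}$ |
| Best fixed assignment | unrestricted | $K^{r/(r+1)}$ |

## VIII. Conclusions and Future Work

In our model and in fixed dimension, redundancy $r$ protects against about $K^{r/(r+1)}$ Byzantine workers. The distortion fraction alone does not tell us whether an efficient defense reaches this limit. The two assignments studied here both have distortion fraction $O(\epsilon)$, yet under $\mathrm{PC}_r$ their polynomial-time thresholds differ.

We have not closed the logarithmic gap in Theorem 3. Theorem 1 shows that an attack exists but gives no efficient way to compute it. The sparse defense, like Aspis, sends one gradient per file, and we have not optimized its communication.

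## IX. Appendix

### A. Proofs of Lemmas 1 and 3

Fix a set $S$ of $2q$ workers. Any $j$ specified files from one repetition occupy $jr$ distinct random workers. They all lie inside $S$ with probability at most $\epsilon^j$. The repetitions are independent, so the same bound holds for any $j$ files. Hence more than $c$ files lie inside $S$ with probability at most

$$\binom f{c+1}\epsilon^{c+1}\le(e/8)^{c+1}\le e^{-8H}.$$

A union bound over $S$ proves Lemma 1.

Every matched pair contains a Byzantine worker, so at most $q$ honest workers are matched. The set $S$ of workers that are matched or Byzantine therefore has size at most $2q$. A file not inside $S$ has an honest unmatched holder. By maximality, all its unmatched holders agree, so its value is correct. Lemma 3 now follows from Lemma 1. ∎

### B. Proofs of Lemma 2 and Theorem 1

We remove workers one at a time. When a worker is removed, we fix its remaining coordinates to values that keep both events likely. The following claim bounds the cost of one step.

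**Claim.** Let $a,b$ be probability densities with respect to a probability measure, and suppose $\mathbb E[a\log a+b\log b]\le\kappa$ with $0<\kappa\le1/4$. Then $ab>e^{-\kappa-2\kappa^2}$ at some point.

*Proof.* We first show that numbers $x,y\ge0$ with $xy\le1$ satisfy

$$x\log x+y\log y\ge2(x+y)-4.\tag{2}$$

If $x+y\le2$, this follows from $x\log x\ge x-1$. Otherwise write $x+y=2\cosh u$. The pair $(e^u,e^{-u})$ has the same sum as $(x,y)$ and at least as large a product. By convexity, the left side of (2) is at least $2u\sinh u$. Comparing power series gives $2u\sinh u\ge4(\cosh u-1)$, which proves (2).

Put $z=\kappa+2\kappa^2$ and suppose $ab\le e^{-z}$ everywhere. Apply (2) to $ae^{z/2}$ and $be^{z/2}$, and take expectations. This gives

$$\kappa\ge4-z-4e^{-z/2}\ge z-z^2/2\ge\kappa+\tfrac78\kappa^2,$$

a contradiction. ∎

*Proof of Lemma 2.* For $q\le k\le K$, define

$$\tau=\frac q{8r},\qquad\pi_k=\binom qr\Big/\binom kr,\qquad t_k=\tau(\pi_k+\pi_k^2).$$

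By downward induction we construct a set $S_k$ of $k$ workers and fix all coordinates not inside $S_k$. The resulting sections $\mathcal A_k,\mathcal B_k$ will satisfy

$$\mu(\mathcal A_k)\mu(\mathcal B_k)\ge e^{-t_k},\tag{3}$$

where $\mu$ now denotes the product measure on the free coordinates. This holds for $k=K$, since $T\le t_K$.

Suppose (3) holds for some $k>q$. For $v\in S_k$, let $I_v$ be the set of free coordinates whose group contains $v$. Any law $\lambda$ on the free coordinates satisfies Shearer's inequality for relative entropy,

$$\sum_{v\in S_k}\mathrm{KL}(\lambda_{I_v}\|\mu_{I_v})\le r\,\mathrm{KL}(\lambda\|\mu).$$

To see this, expand both sides by the chain rule. By convexity, conditioning on fewer earlier coordinates cannot increase a term. Each coordinate occurs in at most $r$ of the sets $I_v$.

Apply this inequality to $\mu(\cdot\mid\mathcal A_k)$ and $\mu(\cdot\mid\mathcal B_k)$, whose divergences from $\mu$ sum to at most $t_k$. Put $u=r/k$. For some $v$, the divergences of the two marginals on $I_v$ sum to at most $\kappa:=ut_k$. Since $u\tau\le1/8$ and $t_k\le2\tau\pi_k\le2\tau$, we have $\kappa\le1/4$.

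The first marginal has density $x\mapsto\mu(\mathcal A_k\mid X_{I_v}=x)/\mu(\mathcal A_k)$, and similarly for the second. Fix the coordinates in $I_v$ at the point given by the Claim, and put $S_{k-1}=S_k\setminus\{v\}$. The negative logarithm of the product in (3) is then at most

$$t_k(1+u)+2u^2t_k^2\le\tau(\pi_k+\pi_k^2)(1+u)+\tau u\pi_k^2\le\tau\bigl(\pi_k(1+u)+\pi_k^2(1+u)^2\bigr).$$

This is at most $t_{k-1}$, because $\pi_{k-1}=\pi_k\,k/(k-r)\ge\pi_k(1+u)$.

At $k=q$, both sections are nonempty. A point from each gives the required pair. ∎

*Proof of Theorem 1.* Call two data sets *related* if they differ only inside some set of $q$ workers. This relation is closed. For an open set $\mathcal A$, let $\mathcal A^+$ be the open set of points related to a point of $\mathcal A$.

By Strassen's theorem [20, Thm. 11], some coupling of $P^n$ and $Q^n$ produces related data with probability at least $1-\delta$, provided $P^n(\mathcal A)\le Q^n(\mathcal A^+)+\delta$ for every open $\mathcal A$.

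Suppose this condition fails for $\delta=e^{-T/6}$, and let $\mathcal B$ be the complement of $\mathcal A^+$. Then $P^n(\mathcal A)>\delta$ and $Q^n(\mathcal B)>\delta$. By Cauchy–Schwarz,

$$Q^n(\mathcal A)\ge\frac{P^n(\mathcal A)^2}{(1+\chi^2(P\|Q))^n}\ge\delta^2e^{-T/2}.$$

Thus $Q^n(\mathcal A)Q^n(\mathcal B)\ge e^{-T}$. No point of $\mathcal A$ is related to a point of $\mathcal B$, which contradicts Lemma 2.

The coupling therefore exists. The adversary draws the second data set conditionally on the true one, and substitutes it whenever the two are related. ∎

### C. Proof of Theorem 2

*1) Trimmed means.* For $a\in\mathbb R^f$ with average $\bar a$, define the seminorm

$$\omega(a)=\max_{|I|=2c}\frac1{f-2c}\Bigl|\sum_{e\in I}(a_e-\bar a)\Bigr|.$$

Since $2c\le f/2$, we have $\omega(a)\le2\|a\|_\infty$. If at most $c$ entries are changed, the new $j$th order statistic lies between the old ones of ranks $j-c$ and $j+c$. The new trimmed mean therefore lies between the averages of the $f-2c$ smallest and the $f-2c$ largest old entries. It is thus within $\omega(a)$ of $\bar a$.

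Suppose each $a_e$ averages its own $m$ i.i.d. variables of sub-exponential norm at most $s$. For fixed $I$, the sum above is a weighted sum of these $n$ variables. The weights sum to zero, have magnitude at most $1/m$, and have squares summing to at most $2c/m$. Also $7\epsilon f\le c\le16H$, so $\log\binom f{2c}\le32G$. Bernstein's inequality [21, Thm. 2.8.2] and a union bound give, with probability at least $1-2e^{-x}$,

$$\omega(a)\le Cs\Bigl(\sqrt{\epsilon(G+x)/n}+(G+x)/n\Bigr).\tag{4}$$

For a table $y=(y_e)$ of vectors, define $\Omega(y)=4\max_{v\in\mathcal V}\omega(v^\top y)$ for the net rule. For the coordinate rule, let $\Omega(y)$ be the Euclidean norm of the $d$ coordinatewise values of $\omega$. Both are seminorms bounded by $8\sqrt d\max_e\|y_e\|$.

Let $y(w)$ be the table of true file gradients. Lemma 3 gives

$$\|\hat g_t-\bar y(w_t)\|\le\Omega(y(w_t)).$$

For the net rule, this uses that $\bar y(w_t)$ is a candidate in the minimization and that $\|g\|\le2\max_v|v^\top g|$.

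Put $\Delta=\Omega(y(w^*))$ and $z=\bar y(w^*)$. Integrate (4), taking a union bound over $\mathcal V$ for the net rule. By (1), we get $\mathbb E\Delta^2\le C\epsilon\Gamma/n$. Also $\mathbb E\|z\|^2\le Cd/n$.

*2) Uniformity in $w$.* Let $h(w)=y(w)-y(w^*)$, $D=d\log(2nR\tilde M')$ and $\delta=(2nR\tilde M')^{-2}$. By Markov's inequality, all sample Lipschitz constants are at most $n\tilde M'/\delta$, except with probability $\delta$.

Take a net of $\mathcal W$ with spacing $\delta/(n^2\tilde M'\sqrt d)$ and at most $e^{CD}$ points. At each net point, apply (4) to the projections of $h(w)$ and Bernstein's inequality to those of $\bar h(w)-\nabla L(w)$. Use $x=CD$ with a large enough constant. Except with probability $\delta$, every net point satisfies

$$\Omega(h(w))+\|\bar h(w)-\nabla L(w)\|\le C\sqrt{d(G+D)/n}\,\|w-w^*\|\le\tfrac\beta2\sqrt\epsilon\,\|w-w^*\|.$$

The last step uses (1). Passing to an arbitrary $w\in\mathcal W$ adds at most $C/n$. Hence, with probability at least $1-2\delta$, for all $t$ and all adversarial replies,

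$$\|\hat g_t-\nabla L(w_t)-z\|\le\Delta+\tfrac\beta2\sqrt\epsilon\,\|w_t-w^*\|+C/n.\tag{5}$$

The attack-free gradient at $v_t$ satisfies the same bound without $\Delta$.

*3) Contraction.* The map $w\mapsto\Pi_{\mathcal W}(w-(\nabla L(w)+z)/\tilde M)$ contracts distances by the factor $1-\beta/\tilde M$. Its fixed point $w^\circ$ satisfies $\|w^\circ-w^*\|\le\|z\|/\beta$. By (5),

$$\|w_{t+1}-w^\circ\|\le\varrho\|w_t-w^\circ\|+(\Delta+\sqrt\epsilon\|z\|+C/n)/\tilde M.$$

Therefore both $w_t$ and $v_t$ are within $2R\varrho^t+(2/\beta)(\Delta+\sqrt\epsilon\|z\|+C/n)$ of $w^\circ$, with $\Delta$ absent for $v_t$. The exceptional event adds at most $2R\sqrt{2\delta}\le C/n$ to either root mean square error. Since $1/n\le\sqrt{\epsilon/n}$, both claims follow. ∎

### D. Proofs of Theorems 3 and 4

We use the Gaussian mean problem. The van Trees inequality [22], with a product of squared-cosine priors, gives the following bound. Any estimator from $n_1\ge0$ samples has worst-case mean squared error at least $d/(n_1+\pi^2/a^2)$ over the cube $[-a,a]^d$. Taking $a=d^{-1/2}$ gives the attack-free lower bound $d/(n+\pi^2d)$.

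Now suppose at most $n_0$ samples have groups of size at most $r\le q$, and at most $n_1$ have larger groups. Assume $n_0\ge T$, and set $a^2=T/(2dn_0)$. The cube lies in $\mathcal W$. For $w^*$ in the cube,

$$\log\bigl(1+\chi^2(\mathcal N(w^*,I)\,\|\,\mathcal N(0,I))\bigr)=\|w^*\|^2\le T/(2n_0).$$

Apply Theorem 1 to the samples with small groups. Up to total variation $e^{-T/6}$, they become $\mathcal N(0,I)$ noise independent of the other samples. Projecting $\hat w$ onto the cube does not increase its squared error, and bounds that error by $2T/n_0$. So every protocol has risk at least

$$\frac d{n_1+2\pi^2dn_0/T}-\frac{2Te^{-T/6}}{n_0}.\tag{6}$$

*Theorem 3.* For $q\ge r$, we have $T\ge e^{-r}q^{r+1}/(8rK^r)$. If $T\ge30$, then (6) with $n_0=n$ and $n_1=0$ is at least $T/(40n)$. If $T<30$ or $q<r$, then $q^{r+1}/K^r$ is bounded in terms of $r$. Combining either case with the attack-free bound proves the lower bound.

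For the upper bound, discard fewer than $f$ samples so that $f\mid n$. By (1), at least half remain. Apply Theorem 2 with the net rule and large $t$, and note that

$$\epsilon G\le C_r\,q^{r+1}K^{-r}\log^2(K/q).$$

The same estimate, with the coordinate rule, proves the first asymptotic statement. The second follows from the lower bound. ∎

*Theorem 4.* Use the sparse assignment with $r=\rho$ and $n=f\lfloor N/(\rho f)\rfloor$. Since $G/\epsilon=O(K^\rho\log^2K)$ and $f\le2G/\epsilon$, condition (1) holds and $n\sim N/\rho$. Also $\epsilon G\to0$, because $\gamma<\rho(1-\gamma)$.

We may take $\beta=\tilde M=1$. For $t\ge1$, $v_t$ is then the projected sample mean, whose mean squared error is at most $d/n$. Theorem 2 gives risk at most $(1+o(1))\rho d/N$.

For $\rho=1$, the attack-free bound matches this. Otherwise, apply (6) with $r=\rho-1$, $n_0=N$ and $n_1=\lfloor N/\rho\rfloor$. Here $T$ has order $K^{\gamma-(\rho-1)(1-\gamma)}$, which tends to infinity. So (6) equals $(1-o(1))\rho d/N$. ∎

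### E. Proof of Theorem 5(a)

The workers report their file means. Call a table $y\in\mathbb R^f$ *feasible* if it matches the reports of all but at most $q$ workers. Call it *flat* if every set $S$ of $2q$ workers satisfies

$$\Bigl|\frac1f\sum_{e\text{ inside }S}(y_e-\bar y)\Bigr|\le2\sqrt{\epsilon H/n}.$$

The true table is feasible. For that table, each normalized sum above is a centered Gaussian of variance at most $\epsilon/n$. It is therefore flat with probability at least $1-2e^{-H}$.

The PS outputs the average of any feasible flat table, if one exists. Two feasible tables $y,y'$ differ only inside some set $S$ of $2q$ workers. Let $\epsilon'\le\epsilon\le1/2$ be the fraction of files inside $S$. Equating the sums over the other files and using flatness gives

$$(1-\epsilon')|\bar y-\bar y'|\le4\sqrt{\epsilon H/n}.$$

Taking $y'$ to be the true table proves the claim. ∎

### F. Proof of Theorem 5(b)

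We map a hypergraph and a random sign $s$ to a data set. Without a clique, the data will be nearly independent of $s$. With a clique, they will be close to silently attacked data whose true mean has sign $-s$.

We may assume $\eta<1/2$. Put

$$\nu=\eta/r,\quad k=\lfloor K^{1/2-\nu}\rfloor,\quad\alpha=q/K,\quad\mu_0=1/\log K,\quad\lambda=\frac{\alpha(k/K)^{r-1}}{\log^4K}.$$

Fix an integer $p>1/\nu$. Constants may depend on $r$ and $p$. Tensors have $r$ indices in $[K]$, and $\mathbf 1$ is the all-ones tensor.

*1) From edges to Gaussians.* Let $\varphi$ be the standard normal density. For each present edge, draw from $\mathcal N(\mu_0,1)$. For each absent edge, draw by rejection sampling from the density proportional to $(2\varphi(x)-\varphi(x-\mu_0))_+$.

The discarded negative part lies in $x>(\log2)\log K$ and has mass $K^{-\omega(1)}$. Thus, up to total variation $o(1)$, the outputs are independent Gaussians of variance one. They have mean $\mu_0$ on clique edges and mean zero elsewhere.

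Arrange them in a symmetric tensor, with zeros at repeated indices:

$$Z=\mu_0E+\Sigma g.$$

Here $g$ is a standard Gaussian vector, and the symmetrizing map $\Sigma$ has norm $\sqrt{r!}$. The tensor $E$ is the indicator of tuples of distinct vertices of the clique $\mathcal C$. Without a clique, $E=0$.

*2) A variable with vanishing odd moments.* We construct a variable $\zeta$ satisfying

$$\Pr(\zeta\ne-1/k)\le\frac\alpha{2rk},\qquad|\zeta|\le\frac C\alpha,\qquad\mathbb E\zeta^j=0\ \text{ for odd }j<2p.\tag{7}$$

Let $x_0=C_0/\alpha$, with $C_0$ a large constant. An odd polynomial $u$ of degree below $2p$ is $x$ times a polynomial in $x^2$ of degree below $p$. Lagrange interpolation therefore gives

$$u(1/k)=\sum_{j=1}^pb_j\,u(jx_0),\qquad b_j=\frac1{kjx_0}\prod_{i\in[p]\setminus\{j\}}\frac{(kx_0)^{-2}-i^2}{j^2-i^2}.$$

Place mass $1$ at $-1/k$ and mass $|b_j|$ at $\operatorname{sign}(b_j)jx_0$, and normalize. Every such $u$ then has mean zero. Also $\sum_j|b_j|\le C_p/(kx_0)$, where $C_p$ depends only on $p$. So (7) holds for large $C_0$. It implies $\mathbb E\zeta^2\le C/(\alpha k)$.

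*3) Spreading the clique.* Draw independent $K\times K$ matrices $M_1,\dots,M_r$ with i.i.d. entries distributed as $\zeta$. Let $U$ be the $K\times K$ matrix with all entries $1/k$. Expand $\bigotimes_i(U+M_i)$, and let $\Lambda$ be the sum of the terms containing at least two factors $M_i$.

When there is a clique, put $\xi_i(j)=\sum_{v\in\mathcal C}M_i(j,v)$. Let $\Xi_i$ be the tensor with entry $\xi_i(j_i)$ at $(j_1,\dots,j_r)$. Put $a=k(k-1)\cdots(k-r+1)/k^r=1-o(1)$. Counting the tuples in $E$ gives

$$\Bigl(\bigotimes_i(U+M_i)\Bigr)E=a\mathbf 1+a\sum_i\Xi_i+\Lambda E.\tag{8}$$

Let $S$ be the set of indices $j$ for which $M_i(j,v)\ne-1/k$ for some $i$ and some $v\in\mathcal C$. The tensor (8) is supported on $S^r$. By (7), each index belongs to $S$ independently with probability at most $\alpha/2$. Hence $|S|\le q$ with probability $1-o(1)$.

The matrix Bernstein inequality [23] gives, with probability $1-o(1)$,

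$$\|M_i\|\le C\Bigl(\sqrt{\frac{K\log K}{\alpha k}}+\frac{\log K}\alpha\Bigr)\le C\sqrt{\frac K{\alpha k}}\log K\le\frac Kk=\|U\|.$$

The last two steps hold because $q/k$ grows as a power of $K$. It follows that

$$\|\Lambda\|\le C(K/k)^{r-1}\alpha^{-1}\log^2K.$$

So $B=(\lambda/\mu_0)\Lambda\Sigma$ has norm at most one with probability $1-o(1)$. If $\|B\|>1$, our test answers arbitrarily.

*4) Absorbing the first-order terms.* Let $V$ be $\lambda aK^{(r-1)/2}$ times a sum of $k$ independent copies of $\zeta$. Its odd moments of order below $2p$ vanish. The variables $\alpha\zeta$ are bounded and centered, and $k$ of them have total variance at most $C$. Since $\lambda K^{(r-1)/2}\le\alpha K^{-\nu}$, Bernstein's inequality gives $\mathbb E|V|^j\le CK^{-\nu j}$ for $j\le2p$.

We construct an independent variable $V'$ such that both $V'+V$ and $V'-V$ are nearly standard normal. Let $c_j$ be the Taylor coefficients at zero of $z\mapsto1/\mathbb E e^{zV}$. Then $c_0=1$ and $|c_j|\le CK^{-\nu j}$ for $j<2p$. Define

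$$\psi=\sum_{j<2p}c_j\varphi^{(j)}.$$

In $\mathbb E\psi(x\pm V)$, expand each $\varphi^{(j)}$ through order $2p-j-1$. For $\ell<2p$, the coefficient of $\varphi^{(\ell)}(x)$ is

$$\sum_{i+j=\ell}c_j\,\mathbb E(\pm V)^i/i!\,.$$

The sign is irrelevant, since the odd moments vanish. By the choice of $c_j$, this coefficient is one for $\ell=0$ and zero otherwise. The integral form of the remainder gives

$$\|\mathbb E\psi(\cdot\pm V)-\varphi\|_1\le\sum_{j<2p}|c_j|\,\mathbb E|V|^{2p-j}\,\|\varphi^{(2p)}\|_1\le CK^{-2}.$$

For large $K$, the polynomial $\psi/\varphi$ lies in $[1/2,2]$ on $|x|\le\log K$. The mass of $|\psi|$ outside this interval is $K^{-\omega(1)}$. Let $V'$ have density proportional to $\psi$ on the interval. It can be sampled by rejection, and each of $V'\pm V$ is within $CK^{-2}$ of $\mathcal N(0,1)$ in total variation.

Now draw independent standard Gaussian tensors $W_1,\dots,W_r$ and modify them as follows. For each $i$ and $j$, consider the slice of $W_i$ whose $i$th index is $j$. Replace its component along the unit all-ones vector by a fresh copy of $V'$.

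Subtracting $s\lambda a\Xi_i$ changes only these components. Given $\mathcal C$, it changes them by independent copies of $-sV$. There are $rK$ components in all. Hence, for either sign $s$, the tensors

$$W_i-s\lambda a\Xi_i,\qquad i=1,\dots,r,\tag{9}$$

are jointly within $o(1)$ of independent standard Gaussian tensors.

*5) The reduction.* Draw a uniform sign $s$ and a tensor $W'\sim\mathcal N(0,I-BB^\top)$. Compute

$$Y=s(\lambda/\mu_0)\Lambda Z+W'+\sum_{i=1}^rW_i=s\lambda\Lambda E+W_0+\sum_{i=1}^rW_i .$$

Here $W_0=sBg+W'$. It is standard Gaussian and independent of $s$, $\mathcal C$, the matrices $M_i$ and the tensors $W_1,\dots,W_r$.

Give the file with group $\{j_1<\dots<j_r\}$ the mean $Y_{j_1\dots j_r}/\sqrt{(r+1)m}$. To create its samples, draw $m$ independent standard normals, subtract their average and add this mean. Run the protocol on these data with every worker honest, stopping it at its time bound. Answer "clique" if $s\hat w<0$. All steps take polynomial time.

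Without a clique, $Y$ is independent of $s$, up to the $o(1)$ errors above. The test answers "clique" with probability at most $1/2+o(1)$.

With a clique, define

$$Y^\circ=-s\lambda a\mathbf 1+W_0+\sum_i(W_i-s\lambda a\Xi_i).$$

By (8), $Y-Y^\circ$ is supported on $S^r$. By (9), given $s$, the tensor $Y^\circ$ is within $o(1)$ of having i.i.d. $\mathcal N(-s\lambda a,r+1)$ entries.

Create a second data set from $Y^\circ$ using the same centered normals. It differs from the first only inside $S$. Given $s$, its law is within $o(1)$ of that of $n$ clean samples with mean

$$w^*=-\frac{s\lambda a}{\sqrt{(r+1)m}}\in[-1,1].$$

This coupling defines a silent attack. Given the clean data, the adversary draws $S$ and the first data set from their conditional law, and substitutes that data set if $|S|\le q$. Our simulated run is within $o(1)$ in total variation of a run under this attack.

Finally, $m=n/\binom Kr$, so for large $K$,

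$$|w^*|\ge\frac{K^{-\nu(r-1)}}{C\log^4K}\cdot\frac q{\sqrt{Kn}}>K^{-\eta}\frac q{\sqrt{Kn}}.$$

A protocol with the guarantee in (b) would therefore give $s\hat w<0$ with probability at least $2/3-o(1)$. The test would have advantage $1/6-o(1)$, contradicting $\mathrm{PC}_r$. ∎
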